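# On the limits of causal independence in finding most probable explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal independence lets belief updating avoid the exponential cost of large families. Rish and Dechter observed that variable elimination loses this advantage on the most probable explanation (MPE) task, since it has to rebuild the conditional probability tables. We ask whether another algebraic scheme can do better.

We prove unconditional lower bounds for *circuits* (programs without branching) that compute the exact MPE value from a network's parameters. All smooth operations, including subtraction, are free. Only *comparisons*, i.e. maxima of two numbers, are counted. One positively observed noisy-OR family with $m$ parents requires exactly $2^m-2$ comparisons if the circuit must accept the probabilities 0 and 1. Our main result requires correctness only for strictly positive probabilities, and so also allows division and logarithms. It gives two-layer noisy-OR networks with $O(m^3)$ nodes, $m$ parents per finding and unmoralized induced width at most 5 that require $\Omega(2^m/\sqrt m)$ comparisons.

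Finally, we classify all commutative and associative operators on finite domains, for two-layer networks whose findings share one operator and one observed value. Either arc-consistency dissolves every large family, and MPE has linear-size circuits at bounded unmoralized width, or the same $\Omega(2^m/\sqrt m)$ bound holds.

## 1 Introduction

The conditional probability table (CPT) of a node with $m$ binary parents has $2^m$ rows. Under *causal independence* [6, 19], as in a noisy-OR, the table is determined by $O(m)$ numbers. Rish and Dechter [16] studied how much of this saving carries over to inference. They showed that the cost of belief updating can sometimes be governed by the induced width of the *unmoralized* graph. For MPE they found no such gain in general. The hidden variables of a family are summed while its parents are maximized, the two operations do not commute, and elimination ends up rebuilding the CPT. They also pointed out that observed families may be an exception, and proposed arc-consistency for propagating the observations.

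That argument concerns one way of rearranging one expression, and better algorithms often come from other identities. *Quickscore* [5] and the factorizations of [3, 17] rely on negative numbers. In optimization, inverse operations can shrink a circuit exponentially, as they do for minimum spanning trees [8]. The standard lower bounds for dynamic programming [10, 12] exclude such operations.

In this paper we show that these devices cannot restore the saving. We consider circuits that compute the exact MPE value using maxima and *arbitrary smooth functions*, and we charge only for the maxima. Every CPT entry and every marginal probability is therefore available at no cost. The bounds use no complexity assumption. They do not cover approximation, or algorithms that branch on numerical values.

We first determine the exact cost of a single noisy-OR family with a positive finding. It is $2^m-2$, the cost of enumeration, provided the circuit also accepts deterministic parameters. Every circuit over $\{+,-,\times,\max\}$ does so.

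Our main result removes this proviso, and thus allows division and logarithms wherever they are defined for all strictly positive parameters. We construct noisy-OR networks of unmoralized width at most 5 on which belief updating takes linear time, while MPE needs $\Omega(2^m/\sqrt m)$ comparisons. Up to a factor of $O(\sqrt m)$, this is one comparison for each row of a CPT. At width 2 we obtain $\Omega(2^{m/4}/\sqrt m)$.

We then extend these bounds to every operator and observed value that arc-consistency does not resolve in large families. In this sense, the evidence propagation of [16] already finds all the cases in which causal independence makes MPE circuits small at bounded unmoralized width.

Sections 2 and 3 give definitions, and Section 4 presents the counting principle. Section 5 applies it to poly-trees. Section 6 contains the main construction, and Section 7 treats general operators. Section 8 discusses earlier lower bounds, and Section 9 concludes. Two proofs are deferred to the Appendix.

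## 2 Definitions and preliminaries

A *two-layer network* has binary root nodes $v$, called *diseases*, and leaf nodes $f$, called *findings*. If each finding is observed to have the value $\alpha$, then

$$MPE=\max_{\xi}\ \prod_v P(\xi_v)\prod_f P(f=\alpha\mid \xi),$$

where $\xi$ ranges over 0-1 assignments to the diseases. As in [16, Section 7], $MPE$ denotes the value of this maximum. We regard it as a function of the numerical parameters, with the graph and the evidence fixed.

*Eliminating* a node of an undirected graph connects its neighbors and then deletes it. The *induced width*, or tree-width, is the smallest $w$ such that all nodes can be eliminated in some order, each with at most $w$ neighbors at the time. The *unmoralized width* of a network is the induced width of its graph with directions ignored.

**Definition 1:** A *circuit* on a set $\Omega$ of real vectors is a finite sequence of gates, the last of which is the output. Each gate is one of the following:

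1. an input coordinate;
2. a *smooth gate* $\psi(g_1,\dots,g_r)$, where the $g_i$ are earlier gates and $\psi$ is infinitely differentiable on an open set containing all argument tuples that arise from inputs in $\Omega$;
3. a *comparison* $\max(g,g')$ of two earlier gates.

Smooth gates may have any number of arguments, and need not be efficiently computable. A minimum or an absolute value costs one comparison. A divisor must be nonzero throughout $\Omega$. Smooth substitutions for the inputs and smooth transformations of the output add no comparisons, a fact that we use repeatedly.

**Example 1:** Along any ordering, the elimination phase of *elim-mpe* [2] is a circuit. It remains one if CPTs are computed from a decomposition network, if inclusion-exclusion is used, or if repeated subexpressions are cached. For strictly positive parameters, it also remains one if messages are normalized, divided by each other, or stored as logarithms.

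## 3 Causal independence

Let $*$ be a commutative and associative operator on a set $D$ of size $d$. A family with parents $c_1,\dots,c_m$ and child $f$ is *causally independent* [6, 19] if each parent independently generates a hidden value $u_i\in D$, and $f=u_1*\dots*u_m$. Writing

$$R_m(\alpha)=\{u\in D^m: u_1*\dots*u_m=\alpha\},$$

we have

$$P(f=\alpha\mid c_1,\dots,c_m)=\sum_{u\in R_m(\alpha)}\ \prod_{i=1}^m P(u_i\mid c_i). \tag{1}$$

The inputs of a circuit are the priors and the numbers $P(u_i\mid c_i)$.

In a *noisy-OR* family, $*$ is disjunction and $c_i=0$ forces $u_i=0$. The parameters are then $q_i=P(u_i=0\mid c_i=1)$, and $P(f=1\mid c)=1-\prod_i q_i^{c_i}$. A finding observed as 1 is *positive*. A two-layer noisy-OR network is called a *BN2O network*.

**Definition 2:** A value $\alpha\in D$ is *separable* if, for all sufficiently large $m$, the relation $R_m(\alpha)$ is a Cartesian power $S^m$. Here $S\subseteq D$ may be empty and may depend on $m$.

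Arc-consistency on a family's decomposition tree reduces the domain of each $u_i$ to the projection of $R_m(\alpha)$. Thus $\alpha$ is separable exactly when, in large families, this reduction leaves no constraint among the $u_i$.

**Example 2:** Suppose that $*$ has a neutral element 0, and let $m\ge2$. No $\alpha\neq0$ is separable, because $R_m(\alpha)$ contains $(\alpha,0,\dots,0)$ but not $(0,\dots,0)$. If $a*b=0$ for some $a\ne0$, then 0 is not separable either, because $R_m(0)$ contains $(0,\dots,0)$ and $(a,b,0,\dots,0)$ but not $(a,0,\dots,0)$. Otherwise $R_m(0)=\{0\}^m$. Hence OR, MAX and truncated addition have only the separable value 0, while parity has none.

## 4 Counting comparisons

Suppose that many explanations are tied at some parameter setting, and that a perturbation of size $\epsilon$ first separates them at order $\epsilon^K$. We will show that each comparison contributes at most one new number at that order. The circuit therefore needs as many comparisons as there are linearly independent differences between the explanations.

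Consider a circuit with inputs $(\lambda,\theta)\in\Lambda\times\mathbb R^n$ and a smooth curve $\gamma:[0,\epsilon_0)\to\Lambda$. A comparison $\max(g,g')$ has *order $K$ on $\gamma$* if

$$(g-g')(\gamma(\epsilon),0)=c\,\epsilon^K+o(\epsilon^K)\quad\text{as }\epsilon\downarrow0,\qquad c\neq0 .$$

It has at most one order on a given curve.

Call a set of real vectors *thin* if some nonzero polynomial vanishes on it. A finite union of thin sets is thin, and a nonempty open set is not thin.

**Proposition 1: [counting principle]**
*Let a circuit compute $F$ on $\Lambda\times\mathbb R^n$. Let $\gamma_a$ be smooth curves in $\Lambda$, all starting at the same point $\lambda^0$, indexed by $a$ in a nonempty open set $A$. Let $K\ge1$ be an integer, let $X\subseteq\{0,1\}^n$ be nonempty, and let $B_x$, $x\in X$, be polynomials. Suppose that for all $a\in A$ and $\theta\in\mathbb R^n$,*

$$F(\gamma_a(\epsilon),\epsilon^K\theta)=F(\lambda^0,0)+\epsilon^K\max_{x\in X}\,[\theta\cdot x+B_x(a)]+o(\epsilon^K). \tag{2}$$

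*Then, for all $a\in A$ outside a thin set, the number of comparisons of order $K$ on $\gamma_a$ is at least*

$$\Delta=\dim\operatorname{span}\{B_x-B_{x'}:x,x'\in X\}.$$

The proof is given in the Appendix.

**Example 3:** For even $n$, let

$$F(\lambda,\theta)=\max_{x\in\{0,1\}^n}[\theta\cdot x+(\lambda\cdot x)^n].$$

Equation (2) holds with $\gamma_a(\epsilon)=\epsilon a$, $K=n$ and $B_x(a)=(a\cdot x)^n$.

We have $B_0=0$, and the other $B_x$ are linearly independent. Indeed, in a nontrivial linear combination, take an $x$ of maximal support among those with nonzero coefficients. A monomial of degree $n$ involving exactly the variables in this support occurs in no other term. Therefore every circuit for $F$ has at least $2^n-1$ comparisons.

## 5 Poly-trees

We begin with the network used in [16] to illustrate the difficulty with MPE: a single family.

**Theorem 1:** *Consider one observed child with $m$ root parents.*

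*(a) For a positive noisy-OR finding, the smallest number of comparisons in a circuit computing $MPE$ for all parameters in $[0,1]$ is exactly $2^m-2$.*

*(b) Let $(D,*)$ be an abelian group of order $d\ge2$, and let each parent have $d$ values. For any observed value, the smallest number of comparisons in a circuit computing $MPE$ for all strictly positive parameters is exactly $d^m-1$.*

**Proof:** Enumeration gives both upper bounds. In (a), the all-zero assignment has probability zero and can be skipped.

(a) Substitute $P(c_i=1)=e^{\theta_i}/(1+e^{\theta_i})$, and multiply the output by $\prod_i(1+e^{\theta_i})$. The circuit now computes

$$F(q,\theta)=\max_{x\in\{0,1\}^m}e^{\theta\cdot x}(1-q^x),\qquad q^x=\prod_iq_i^{x_i}.$$

Take $\gamma_a(\epsilon)=\epsilon a$ with $a\in(0,1)^m$, and fix $1\le K<m$. Write $|x|$ for the number of ones in $x$.

At the point $(\epsilon a,\epsilon^K\theta)$, a term with $|x|<K$ equals $1-\epsilon^{|x|}a^x+O(\epsilon^K)$, while all other terms equal $1+O(\epsilon^K)$. For small $\epsilon$, only the latter can be maximal. Hence (2) holds with $X=\{x:|x|\ge K\}$, where $B_x=-a^x$ if $|x|=K$ and $B_x=0$ if $|x|>K$. This gives $\Delta=\binom mK$.

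Choose $a$ outside the thin sets obtained for $K=1,\dots,m-1$. Comparisons of different orders on $\gamma_a$ are distinct, so their number is at least $\sum_{K=1}^{m-1}\binom mK=2^m-2$.

(b) Let 0 be the neutral element. For $\lambda$ near zero, put

$$P(u_i=u\mid c_i=c)=\frac{1-\lambda_{ic}}d+\lambda_{ic}[u=0].$$

A product of independent group elements is uniform if one of its factors is uniform. Expanding (1) therefore gives

$$d\cdot P(f=\alpha\mid c)=1+\kappa\prod_i\lambda_{ic_i},$$

where $\kappa=d-1$ if $\alpha=0$, and $\kappa=-1$ otherwise.

Take priors proportional to $e^{\theta_{ic}}$, and multiply the output by $d$ and by the normalizing sums. Encode parent assignments by their indicator vectors. Then (2) holds with $\gamma_a(\epsilon)=\epsilon a$, $K=m$ and $B_c=\kappa\prod_ia_{ic_i}$. These are $d^m$ distinct monomials, so $\Delta=d^m-1$. □

By continuity, a circuit over $\{+,-,\times,\max\}$ that is correct for parameters in $(0,1)$ is also correct on $[0,1]$. Part (a) thus covers all such circuits. However, its proof works at $q=0$, and says nothing about a circuit that divides by $q_i$ or takes $\log q_i$. The next section deals with these operations.

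## 6 Noisy-OR networks

We now arrange a tie of high order at a point where all probabilities are strictly between 0 and 1. The construction uses many findings, but keeps the unmoralized width constant.

Let $k$ be a positive multiple of 4, let $K=k/2$, and let $L\in\{1,4\}$. Divide $\{1,\dots,k\}$ into $L$ equal parts, called *lanes*. The two-layer network $\mathcal N(k,L)$ has *blocks* $0,\dots,k^2$ of $k$ diseases each, and *stages* $1,\dots,k^2$. The stages are labeled, in any order, by the $k^2$ triples

$$(j,l,b)\in\{1,\dots,k\}\times\{1,\dots,K\}\times\{0,1\}.$$

Stage $h$ uses blocks $h-1$ and $h$. Within the stage, denote the diseases of the even-numbered block by $x_1,\dots,x_k$, and those of the odd-numbered block by $\bar x_1,\dots,\bar x_k$. The stage also has its own diseases $y_1,\dots,y_k$ and $z_0,\dots,z_k$.

A stage with label $(j,l,b)$ has $L+1$ findings. We attach linear equations to each of them. The parents of a finding are the diseases that occur in its equations.

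1. For each lane there is a *check*. Its equations are, for every $i$ in the lane,
$$x_i+\bar x_i=1,\qquad \bar x_i+z_0+2y_i+z_i=2 .$$
The check whose lane contains $j$ has one more equation: $z_0+x_j=1$ if $b=1$, and $z_0+\bar x_j=1$ if $b=0$.

2. There is one *probe*, with the equation
$$y_1+\dots+y_k+Kz_0=K .$$

The equations are not part of the probabilistic model. They will guide our choice of parameters. An assignment that satisfies all of them is called *consistent*.

**Proposition 2: [structure]**

*(a) $\mathcal N(k,L)$ has $O(k^3)$ nodes and unmoralized width at most $L+1$. Each check has $4k/L+1$ parents, and each probe has $k+1$.*

*(b) Restriction to block 0 is a bijection between consistent assignments and vectors $x\in\{0,1\}^k$ with $|x|=K$. In stage $(j,l,b)$, a consistent assignment has $y=x$ if $x_j=b$, and $y=0$ otherwise.*

*(c) Each finding $f$ has a linear form $\ell_f$ in its parents, with positive coefficients summing to at most 3, such that $\ell_f(\xi)=1$ exactly when $\xi$ satisfies the equations of $f$.*

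**Proof:** (a) The counts follow from the construction. First eliminate all diseases other than the $z_0$'s. Each has at most two neighbors, and the new edges join consecutive checks in a lane, or a check and the probe of its stage. Next eliminate each $z_0$, which has $L+1$ neighbors, and then each probe, which has $L$. Finally eliminate the checks stage by stage, in lane order. The check in lane $i$ then has at most $L-i$ neighbors in its own stage and at most $i$ in the next.

(b) The equations $x_i+\bar x_i=1$ say that all even blocks hold one vector $x$, and all odd blocks hold its complement. The additional equation says that $z_0=0$ exactly when $x_j=b$. The remaining check equations have a unique solution, in which $y_i=x_i(1-z_0)$. The probe equation is then automatic if $z_0=1$, and says $|x|=K$ if $z_0=0$. The second case occurs in some stage.

(c) For a probe, divide its equation by $K$. For a check, both sides of every equation take values in $\{0,\dots,5\}$. As in the classical reduction to knapsack [11], multiply the equations by distinct powers of 6 and add them. The result is equivalent to their conjunction, and we divide it by its right-hand side. In each original equation the coefficients sum to at most three times the right-hand side, which gives the stated bound. □

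Belief updating in $\mathcal N(k,L)$ takes $O(k^3)$ operations for any fixed operator. We sum out the diseases stage by stage, keeping a table over the partial results of those findings that have some, but not all, of their parents processed. There are at most $2L+1$ such findings at any time.

### 6.1 Complexity analysis

With $q_i=e^{-\lambda_i}$, a positive finding contributes $\phi(\lambda\cdot c)$ to the log-probability, where $\phi(t)=\log(1-e^{-t})$. To imitate Example 3, we want the low-order terms of many such contributions to cancel. This is impossible for a sum $\sum_l\phi(\tau+\beta_ls)$ with constant real slopes $\beta_l$, not all zero, because its quadratic term is negative. We avoid the obstacle by letting each slope depend on one summand of $s$.

**Proposition 3: [cancellation]**
*Let $K\ge2$, and let $\phi$ be smooth near $\tau$, with $\phi^{(i)}(\tau)\ne0$ for $i=1,\dots,K$. There are smooth real functions $\beta_1,\dots,\beta_K$ near 0 such that, for all small $\zeta\in\mathbb R^k$ and $s=\zeta_1+\dots+\zeta_k$,*

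$$\sum_{j=1}^k\sum_{l=1}^K\big[\phi(\tau+\beta_l(\zeta_j)\,s)-\phi(\tau)\big]=s^K+O(|s|^{K+1}). \tag{3}$$

**Proof:** For $\beta\in\mathbb R^K$, put

$$C_i(\beta)=\frac{\phi^{(i)}(\tau)}{i!}\sum_{l=1}^K\beta_l^{\,i},\qquad i=1,\dots,K.$$

Choose $\beta^0$ with distinct coordinates that sum to zero, and let $\kappa_i=C_i(\beta^0)$. Then $\kappa_1=0$.

The Jacobian of $(C_1,\dots,C_K)$ at $\beta^0$ is a Vandermonde matrix with its rows multiplied by nonzero numbers. By the inverse function theorem, there is a smooth curve $\beta(t)$ with $\beta(0)=\beta^0$ and $C_i(\beta(t))=\kappa_i+\nu_it$, where

$$\nu_i=-k\kappa_{i+1}\ \ (i\le K-2),\qquad \nu_{K-1}=1-k\kappa_K,\qquad \nu_K=0 .$$

By Taylor's theorem, the left side of (3) equals, up to $O(|s|^{K+1})$,

$$\sum_{j=1}^k\sum_{i=1}^K(\kappa_i+\nu_i\zeta_j)s^i=\sum_{i=1}^K\big(k\kappa_is^i+\nu_is^{i+1}\big).$$

The last sum telescopes to $k\kappa_1s+s^K=s^K$. □

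We state the next step in a form that will also serve other operators. A function $\phi:[0,T)\to[-\infty,\infty)$ is *admissible* if it is real-analytic, strictly concave and not a polynomial on $(0,T)$, and $\phi(0)=\lim_{t\downarrow0}\phi(t)$.

**Proposition 4: [concave findings]**
*Give each finding $f$ of $\mathcal N(k,L)$ an admissible function $\phi_f$ on $[0,T)$, using the same function $\phi$ for all probes. Let $\lambda_f$ range over positive weights on the parents of $f$ with sum less than $T$, and let $\theta$ range over real weights on the diseases. Every circuit computing*

$$\Phi(\lambda,\theta)=\max_\xi\Big[\theta\cdot\xi+\sum_f\phi_f(\lambda_f\cdot\xi)\Big]$$

*has at least $\binom k{k/2}-1$ comparisons.*

**Proof:** Since $\phi$ is analytic and not a polynomial, each of its derivatives has isolated zeros. Choose $\tau\in(0,T/3)$ at which the first $K$ derivatives are nonzero. Identifying linear forms with their coefficient vectors, put

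$$\lambda^0_f=\tau\ell_f,\qquad \theta^0=-\sum_f\phi_f'(\tau)\lambda_f^0 .$$

At this point the score of $\xi$ is

$$\sum_f\big[\phi_f(t_f)-\phi_f'(\tau)\,t_f\big],\qquad t_f=\tau\ell_f(\xi).$$

By strict concavity, each summand has its unique maximum at $t_f=\tau$. By Proposition 2, the maximizers are therefore exactly the consistent assignments, and these are all tied. Every score is either continuous in $(\lambda,\theta)$ or identically $-\infty$. Hence only consistent assignments can be optimal near $(\lambda^0,\theta^0)$.

Take the functions $\beta_l$ of Proposition 3. For $a\in\mathbb R^k$, let $\gamma_a(\epsilon)$ agree with $\lambda^0$, except that in the probe of each stage $(j,l,b)$ we add

$$\epsilon a_i\,\beta_l(\epsilon a_jb)$$

to the weight of $y_i$, for $i=1,\dots,k$. This is a smooth curve starting at $\lambda^0$, and it stays in the allowed domain for small $\epsilon$.

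Consider the consistent assignment corresponding to $x$. Put $\zeta_j=\epsilon a_jx_j$, so that $s=\epsilon\,a\cdot x$. Every check has argument $\tau$. By Proposition 2(b), the probe of stage $(j,l,b)$ has argument $\tau$ if $b\ne x_j$, and argument $\tau+\beta_l(\zeta_j)s$ if $b=x_j$. The change in the score is thus the left side of (3). Consequently, for any vector $\eta$ supported on block 0,

$$\Phi(\gamma_a(\epsilon),\theta^0+\epsilon^K\eta)=\Phi(\lambda^0,\theta^0)+\epsilon^K\max_{|x|=K}\big[\eta\cdot x+(a\cdot x)^K\big]+O(\epsilon^{K+1}).$$

This is (2) for the function $F(\lambda,\eta)=\Phi(\lambda,\theta^0+\eta)$.

Among the polynomials $(a\cdot x)^K$ with $|x|=K$, the monomial $a^x$ occurs only in the one indexed by $x$. They are therefore linearly independent, and $\Delta=\binom kK-1$. Proposition 1 completes the proof. □

**Theorem 2:** *Regard $\mathcal N(k,L)$ as a BN2O network with all findings positive. Every circuit computing its $MPE$ for all parameters in $(0,1)$ has at least $\binom k{k/2}-1$ comparisons. In terms of the largest number $m$ of parents, the network has $O(m^3)$ nodes and requires*

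1. *$\Omega(2^m/\sqrt m)$ comparisons for $L=4$, where the unmoralized width is at most 5;*
2. *$\Omega(2^{m/4}/\sqrt m)$ comparisons for $L=1$, where the unmoralized width is at most 2.*

**Proof:** Substitute $q_{fv}=e^{-\lambda_{fv}}$ and $P(\xi_v=1)=e^{\theta_v}/(1+e^{\theta_v})$. Since $MPE>0$, one more smooth gate computes

$$\log MPE+\sum_v\log(1+e^{\theta_v}).$$

This is $\Phi(\lambda,\theta)$ for the admissible function $\phi_f(t)=\log(1-e^{-t})$, so Proposition 4 applies. Finally, $m=k+1$ for $L=4$, and $m=4k+1$ for $L=1$. □

The proof is local. It applies to any circuit that is correct in some neighborhood of the parameter setting $(\lambda^0,\theta^0)$. Some of the weights in that setting are exponentially small in $k$, but all are positive.

### 6.2 MAP and MEU

The same bounds hold for the value of a maximum a posteriori hypothesis (MAP), since the hypothesis may consist of all the diseases.

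They also hold for the maximum expected utility (MEU), as a function of the noisy-OR parameters and the rewards of a decomposable utility. Make the diseases decision nodes with rewards $\theta_v\xi_v$, and give reward 1 to each finding that equals 1. The MEU is then $\Phi$ for the admissible function $\phi_f(t)=1-e^{-t}$. This is compatible with the savings found in [16], which arise when parents are summed out.

## 7 Evidence propagation

A negative noisy-OR finding splits into factors on single parents, and causes no difficulty for MPE. We now show that every observation that fails to split in large families is as hard as a positive finding.

**Proposition 5: [non-separable values]**
*Let $\alpha$ be non-separable and let $m\ge1$. There are $T>0$, an admissible function $\phi$ on $[0,T)$, and smooth curves $p_1(t),\dots,p_m(t)$, $0\le t<T$, of strictly positive distributions on $D$ with the following property. If $P(u_i\mid c_i)=p_i(\lambda_ic_i)$ for binary $c_i$, where $\lambda_i>0$ and $\sum_i\lambda_i<T$, then*

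$$\log P(f=\alpha\mid c)=\phi(\lambda\cdot c).$$

The proof is given in the Appendix.

**Theorem 3:** *Fix a commutative and associative operator $*$ on a finite set $D$, and a value $\alpha\in D$. Consider two-layer networks in which every finding has the form (1) and is observed as $\alpha$.*

*(a) If $\alpha$ is separable, then every such network with $N$ nodes and unmoralized width $w$ has an MPE circuit over $\{+,\times,\max\}$ with $N2^{O(w+1)}$ gates. The constant depends only on $*$.*

*(b) If $\alpha$ is not separable, then every circuit computing $MPE$ on $\mathcal N(k,L)$ for all strictly positive parameters has at least $\binom k{k/2}-1$ comparisons. In particular, both bounds of Theorem 2 hold.*

**Proof:** (a) Let $R_m(\alpha)$ be a Cartesian power for all $m\ge m_0$. For a finding with at least $m_0$ parents, (1) becomes $\prod_iP(u_i\in S\mid c_i)$. Multiply these factors into the priors and delete the finding. The other findings have CPTs of bounded size, which we compute explicitly.

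Take a tree decomposition of width $w$ of the remaining unmoralized graph, and replace each finding in each bag by its parents. The result is a tree decomposition of the moral graph on the diseases, with bags of size at most $m_0(w+1)$. Algorithm *elim-mpe* [2] along a corresponding ordering gives the circuit.

(b) Apply Proposition 5 to each of the at most two family sizes in $\mathcal N(k,L)$, and take the smaller $T$. Substitute the resulting distributions into the circuit. Treat the priors and the output as in Theorem 2. The circuit now computes a function $\Phi$ covered by Proposition 4. □

By Example 2, part (b) applies to every nonzero observation of a noisy-MAX or a truncated noisy adder, and to both observations of a noisy parity.

## 8 Connection with earlier lower bounds

Finding an MPE is NP-hard [18], and conditional lower bounds in terms of the moral width are known for inference with unrestricted tables [15]. Choi and Darwiche [1] showed that arithmetic circuits supporting efficient marginals need not support efficient MPE, and they separated circuits with and without determinism. Our bounds need neither a complexity assumption nor a condition such as determinism.

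The closest unconditional bounds known to us concern monotone models. Jerrum and Snir [10] treated circuits over semirings. Korhonen [12] proved bounds exponential in tree-width for tropical circuits that find maximum weight independent sets in bounded-degree graphs. Later bounds cover monotone and input-convex maxout networks [7], and tropical circuits with scalar multiplication [9]. Definition 1 allows unrestricted cancellation together with nonlinear operations, at any depth.

Our proofs borrow two ideas in addition to the encoding from [11]. The propagation rule in the proof of Proposition 1 is a rescaled form of Griewank's piecewise linearization [4]. Cancelling low-order terms in a product of affine functions is a device from border complexity, where Kumar [14] achieves it with complex roots of unity. Probabilities are real, and Proposition 3 takes the place of those roots. A different dimension argument, over the rationals, is used by Krishnan and Mossel [13] for depth-width trade-offs in ReLU networks.

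Hertrich and Sering [8] asked for a piecewise linear function that can be evaluated in strongly polynomial time but has no polynomial-size ReLU network. We do not address that question, but Example 3 gives the analogous separation for piecewise polynomial functions and circuits with multiplication. Its objective is a convex function of the point $(\theta\cdot x,\lambda\cdot x)$. The convex hull of these points is a sum of $n$ segments, whose at most $2n$ vertices are found by sorting. A program with branching therefore needs only $O(n\log n)$ operations.

This example also marks the scope of our results: a bound for circuits need not hold for algorithms that branch. For the same reason, it matters that a circuit is defined on all of $\Omega$. If division by zero were tolerated on exceptional inputs, then $|t|/t$ would simulate a branch.

## 9 Conclusion

We have shown that the exponential dependence on family size observed in [16] persists for all circuits that compute the exact MPE value. For one positive noisy-OR finding, enumeration uses the fewest comparisons among circuits that accept all probabilities. With division and logarithms, $\Omega(2^m/\sqrt m)$ comparisons are still needed at unmoralized width 5. For two-layer networks with a common operator and observed value, the only exceptions are the observations that arc-consistency resolves in large families.

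We do not know whether a single noisy-OR family needs exponentially many comparisons when its parameters are restricted to $(0,1)$. Theorem 2 gives an exponential bound only from width 2 upward.

## Appendix

### Proofs

**Proposition 1:** *Under the assumptions stated in Section 4, for all $a\in A$ outside a thin set, at least $\Delta$ comparisons have order $K$ on $\gamma_a$.*

**Proof:** Write the $i$-th comparison as $\max(g,g')=g'+t_i^+$, where $t_i=g-g'$ and $t^+=\max(t,0)$. The gates $t_i^+$ are then the only ones that are not smooth.

*Expansions.* Fix $a$. For every gate $g$, the value $g(\gamma_a(\epsilon),0)$ is a polynomial in $\epsilon$ of degree at most $K$, plus $o(\epsilon^K)$. This follows by induction on the gates. For inputs and smooth gates, use Taylor's theorem. For $t_i^+$, keep the expansion of $t_i$ if its first nonzero coefficient is positive, and use the zero polynomial otherwise.

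Let $I(a)$ be the set of comparisons of order $K$ on $\gamma_a$. For $i\in I(a)$, let $c_i(a)$ be the coefficient of $\epsilon^K$ in $t_i$. For all other $i$, put $c_i(a)=0$.

*Increments.* We show by induction that the limit

$$\delta g(a,\theta)=\lim_{\epsilon\downarrow0}\ \epsilon^{-K}\big[g(\gamma_a(\epsilon),\epsilon^K\theta)-g(\gamma_a(\epsilon),0)\big]$$

exists for every gate, and obeys the following rules.

1. For an input, $\delta g$ is zero or a coordinate of $\theta$.

2. For $g=\psi(g_1,\dots,g_r)$, both argument tuples tend to the tuple obtained at $(\lambda^0,0)$. The mean value theorem gives $\delta g=\sum_j\partial_j\psi\cdot\delta g_j$, with the derivatives taken at that tuple. These coefficients depend on neither $a$ nor $\theta$.

3. Suppose that the expansion of $t_i$ has a nonzero term of degree below $K$. The two values of $t_i$ differ by $O(\epsilon^K)$, so for small $\epsilon$ both have the sign of the first such term. Hence $\delta(t_i^+)$ is either $\delta t_i$ or 0.

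4. Otherwise $t_i(\gamma_a(\epsilon),0)=c_i(a)\epsilon^K+o(\epsilon^K)$, and
$$\delta(t_i^+)=(c_i(a)+\delta t_i)^+-c_i(a)^+ .$$

In both of the last two cases,

$$\delta(t_i^+)=\sigma_i\,\delta t_i+\sigma_i'\,c_i(a)\quad\text{for some }\sigma_i\in\{0,1\},\ \sigma_i'\in\{-1,0,1\}.$$

Choose such numbers for every $i$, and call their list $\sigma$ the *pattern* of $(a,\theta)$. There are finitely many patterns. Once the pattern is fixed, all the rules are linear with constant coefficients. Thus there are vectors $\mu_\sigma$ and $\nu_\sigma$, depending only on $\sigma$, such that

$$\delta F(a,\theta)=\mu_\sigma\cdot\theta+\nu_\sigma\cdot c(a) \tag{4}$$

whenever $(a,\theta)$ has pattern $\sigma$.

*Isolating one explanation.* Fix $a$ and $x\in X$. Since $x$ is a vertex of the cube, it is the unique maximizer in (2) for all $\theta$ in some nonempty open set. On this set,

$$\delta F(a,\theta)=\theta\cdot x+B_x(a)-\max_{x'\in X}B_{x'}(a). \tag{5}$$

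Some pattern $\sigma(a,x)$ occurs on a subset that is not thin. The right sides of (4) and (5) are affine in $\theta$ and agree on that subset, so their constant terms agree:

$$B_x(a)-\max_{x'\in X}B_{x'}(a)=\nu_{\sigma(a,x)}\cdot c(a). \tag{6}$$

*Counting.* Suppose that the set of all $a\in A$ with $|I(a)|<\Delta$ is not thin. Partition it according to $I(a)$ and the list $(\sigma(a,x))_{x\in X}$. There are finitely many classes, so some class $A'$ is not thin. Let $I$ be the common value of $I(a)$ on $A'$.

Subtracting two instances of (6) shows that, on $A'$, each $B_x-B_{x'}$ is a fixed linear combination of the functions $c_i$, $i\in I$. Linearly independent polynomials remain independent when restricted to a set that is not thin. Therefore $\Delta\le|I|$, a contradiction. □

**Proposition 5:** *If $\alpha$ is not separable, then for every $m$ there are an admissible $\phi$ and smooth curves $p_i(t)$ of strictly positive distributions such that $P(u_i\mid c_i)=p_i(\lambda_ic_i)$ yields $\log P(f=\alpha\mid c)=\phi(\lambda\cdot c)$ for all sufficiently small positive weights.*

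**Proof:** Adjoin a new neutral element $\mathbf 1$ to $D$. Extend $*$ bilinearly to real linear combinations of the elements of $D\cup\{\mathbf 1\}$, and write it as multiplication. This gives a finite-dimensional commutative algebra.

For an element $G$, let $\langle G\rangle$ be the coefficient of $\alpha$, and let the *mass* of $G$ be the sum of its coefficients. Mass is linear and multiplicative. If the hidden variables have distributions $p_1,\dots,p_m$, then (1) equals $\langle p_1\cdots p_m\rangle$.

*A negative direction.* We claim that $\langle rG^2\rangle<0$ for some $G$ and some product $r$ of $m$ elements of $D$.

Suppose not. A product of more than $m$ elements is also a product of $m$ elements. So, for every product $r$ of at least $m$ elements, the 0-1 matrix

$$Q_r(a,b)=[\,rab=\alpha\,],\qquad a,b\in D\cup\{\mathbf 1\},$$

is positive semidefinite. Its $2\times2$ principal minors give

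$$rab=\alpha\ \Longrightarrow\ ra^2=\alpha. \tag{7}$$

Since $\alpha$ is not separable, we can choose $M\ge\max(m+2,d^2)$ such that $R_M(\alpha)$ is not a Cartesian power. In particular, it is nonempty. Let $S$ be the set of values that occur in its tuples, and let $a\in S$.

Take a tuple containing $a$. By (7), any other entry can be replaced by $a$ without leaving $R_M(\alpha)$. Repeating this gives $a^M=\alpha$. Applying (7) to $r=a^{M-1}$ and the pair $(\mathbf 1,a)$ gives $a^{M-1}=\alpha$. Hence $\alpha a=\alpha$, and the powers of $a$ are eventually equal to $\alpha$. Since $|D|=d$, these powers are periodic from $a^d$ onward. It follows that $a^d=\alpha$.

Every tuple in $S^M$ contains some value at least $d$ times. These $d$ copies multiply to $\alpha$, and the remaining entries leave $\alpha$ unchanged. Thus $R_M(\alpha)=S^M$. This contradiction proves the claim.

*The curves.* Write $r=r_1\cdots r_m$. Choose strictly positive distributions $p_i$ on $D$ so close to the point masses at $r_i$ that $p=p_1\cdots p_m$ still satisfies $\langle pG^2\rangle<0$. The relation $R_m(\alpha)$ is nonempty because $R_M(\alpha)$ is, so $\langle p\rangle>0$. Therefore

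$$H(t)=\langle p\exp(tG)\rangle$$

satisfies $H(0)>0$ and $H''(0)<0$, which imply $(\log H)''(0)<0$.

Subtracting a multiple of $\mathbf 1$ from $G$ changes $\log H$ only by a linear function. We may therefore assume that $G$ has mass zero, while keeping $H(0)>0$ and $(\log H)''(0)<0$.

Put $p_i(t)=p_i\exp(tG)$. This element is supported on $D$ and has mass 1. Choose $T$ so small that, for $|t|<T$, every $p_i(t)$ is strictly positive on $D$ and $\phi=\log H$ has negative second derivative. By commutativity,

$$\Big\langle\prod_ip_i(\lambda_ic_i)\Big\rangle=H(\lambda\cdot c).$$

It remains to check that $\phi$ is not a polynomial. If it were, its degree would be at least 2, and $H=e^\phi$ would hold on the whole complex plane. This contradicts the bound $|H(t)|\le Ce^{C|t|}$, which follows from the exponential series for some constant $C$. Hence $\phi$ is admissible. □
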